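# Exact Line Search Can Destroy Implicit Regularization: A Polynomial Slowdown of Gradient Descent in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly convex quadratic, gradient descent (GD) with exact line search matches the worst-case rate of the best constant step size. Experiments suggest a similar conclusion for the quartic least squares objective of phase retrieval. We show that this conclusion fails in high dimensions.

Consider $m$ real Gaussian measurements of a unit vector in $\mathbb R^n$, with $(1+\epsilon)n\le m\le n(\log n)^{1-\epsilon}$. Take a bounded initial vector that is independent of the measurements and not extremely close to the origin or to a solution. With probability tending to one, exact line search GD stalls within $\log\log n$ iterations. Its error remains at least $n^{-o(1)}$ for $n^{c}$ iterations, where $c>0$ is a small absolute constant. From a nonempty range of the same initial vectors, a constant step size attains any inverse polynomial accuracy in $O(\log^2 n)$ iterations.

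The exponent of the logarithm in the sample size is sharp. For $Cn\log n\le m\le n^2$, line search to the first local minimizer converges at a dimension-free rate from an independent initial vector near the solution. The main tool is a nonlinear counterpart of Akaike's variance-increasing property.

## 1. Introduction

Exact line search is inexpensive when the objective is a polynomial of low degree, and it needs no tuning. Yu [14] recently advocated its use for the polynomial optimization problems (POPs) of imaging and data science. His paper has two separate parts. One completes Akaike's analysis [1] of the slow zigzag of the method on ill-conditioned quadratics. The other observes that phase retrieval is well-conditioned near its solution, and reports experiments in which exact line search clearly beats a constant step size.

We show that in high dimensions the first phenomenon overturns the second. The first few exact steps move the iterate into a region where the objective is extremely ill-conditioned, and a nonlinear form of Akaike's zigzag then keeps it there. This happens on a typical instance, including from initial vectors at which a constant step size converges quickly.

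### 1.1 Background materials

Let $x^*\in\mathbb R^n$ be a unit vector, and let the sensors $a_1,\dots,a_m$ be independent $N(0,I_n)$ vectors. The objective is
$$f(x)=\frac1{4m}\sum_{j=1}^m\big[(a_j^Tx)^2-(a_j^Tx^*)^2\big]^2 .$$
Write $|\cdot|$ for the Euclidean norm, and set
$$\alpha=m/n,\qquad L=\log n,\qquad \operatorname{dist}(x)=\min_\pm|x\pm x^*|.$$
We call $(x_k)$ an **exact line search sequence** if, with $g_k=\nabla f(x_k)$,
$$x_{k+1}=x_k-t_kg_k,\qquad t_k>0,\qquad g_{k+1}^Tg_k=0,\qquad f(x_{k+1})\le f(x_k).\tag{1.1}$$
This includes both the global minimizer and the first local minimizer along the search ray. The use of an optimal step size for phase retrieval goes back at least to [8].

Candès, Li and Soltanolkotabi [2] proved local convergence of GD with step sizes of order $1/n$ when $m\ge Cn\log n$. Such small steps reflect the large Hessian of $f$ at points where some $|a_j^Tx|$ is large. Ma, Wang, Chi and Chen [10] showed that, at the same sample size, GD with a constant step size of order $1/\log n$ avoids these points. They called this *implicit regularization*. For $m=o(n\log n)$, Liu, Wang and Wu [9] showed that convexity fails very close to $x^*$. Their negative results concern the landscape and do not bound the number of iterations from below.

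For smooth strongly convex functions, exact line search has the same worst-case rate of convergence (ROC) as on quadratics [5]. Its known failures occur on specially constructed objectives, such as Wolfe's nonsmooth example [13] and the nonconvex example of Cartis, Gould and Toint [3].

### 1.2 Main results

Throughout, $\alpha_0\le\alpha\le n$ for a fixed $\alpha_0>1$, and **the initial vector $x_0$ is independent of the sensors**. We therefore treat $x_0$ as deterministic. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the admissible $m$ and $x_0$.

**Theorem 1.1.** *There is an absolute constant $c_*>0$ with the following property. Fix $R\ge1$ and $\beta\in(0,1/2]$, and suppose that*
$$|x_0|\le R,\qquad \min\{|x_0|,\operatorname{dist}(x_0)\}\ge\frac{\alpha}{(\log n)^{1-\beta}}.\tag{1.2}$$
*With high probability, every exact line search sequence starting at $x_0$ satisfies:*

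*(i) $\operatorname{dist}(x_k)$ and $|\nabla f(x_k)|$ are at least $\exp(-(\log n)^{1-\beta/4})$ for all $k\le n^{c_*}$;*

*(ii) $|x_k-x_l|\le n^{-c_*}\operatorname{dist}(x_l)$ whenever $\log\log n\le k,l\le n^{c_*}$;*

*(iii) $\max_j|a_j^Tx_k|\ge n^{c_*}$ for some $k\le\log\log n$.*

Part (iii) is the loss of implicit regularization. Part (ii) says that polynomially many subsequent iterations reduce the error by only a vanishing fraction. The next theorem shows that the step size rule and the sample size are both responsible.

**Theorem 1.2.** *There are positive constants $c_1,c_2,C_2$, depending only on $\alpha_0$, for which the following hold.*

*(i) If $\operatorname{dist}(x_0)\le c_1\min\{1,\sqrt{\alpha/L}\}$, then with high probability GD with the constant step size $c_1/L$ satisfies*
$$\operatorname{dist}(x_k)\le(1-c_1^2/L)^k\operatorname{dist}(x_0)\quad\text{for all }k.$$

*(ii) If $\alpha\ge C_2L$ and $\operatorname{dist}(x_0)\le c_2$, then with high probability line search to the first local minimizer satisfies*
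$$\operatorname{dist}(x_k)\le2\,(5/6)^k\operatorname{dist}(x_0)\quad\text{for all }k.$$

Thus, from a small fixed distance to $x^*$, line search to the first local minimizer has a dimension-free ROC when $m\ge C_2n\log n$. When $m\le n(\log n)^{1-\epsilon}$, it needs polynomially many iterations to reach any inverse polynomial accuracy.

**Remark 1.3.** These results are asymptotic. The constant $c_*$ is very small, and the proof requires very large $n$. They do not contradict the experiments in [14], which have $n\le10^4$ and an initial vector computed from the same measurements.

**Remark 1.4.** With high probability, $\nabla^2f(x^*)$ has condition number $O(\log n)$; see Lemma 2.1. A sequence that eventually converges to $x^*$ therefore has a good asymptotic ROC. The slowdown is a long transient, which the Hessian at the minimizer does not detect.

**Organization of the proofs.** Section 2 collects the basic estimates and gives an overview. Section 3 proves, by a deterministic argument, that a zigzag persists once it has formed. Section 4 shows that it does form, and proves Theorem 1.1. Section 5 proves Theorem 1.2. Two auxiliary lemmas are proved in the appendices. Our leave-one-out arguments build on [10], and the first-order expansion in Appendix B is in the spirit of [6].

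### 1.3 Applications to two initializations

**Corollary 1.5.** *Fix $\epsilon>0$. In each of the following settings, with high probability, GD with step size $c_1/L$ reaches error $n^{-\epsilon}$ in $O(\log^2n)$ iterations, while exact line search needs more than $n^{c_*}$ iterations.*

*(a) $m=10n$ and $\operatorname{dist}(x_0)=(\log n)^{-2/3}$.*

*(b) $m=\lceil n(\log n)^p\rceil$ with fixed $p\in(1/2,2/3)$, and $x_0$ is a leading unit eigenvector of*
$$W=\frac1m\sum_{j=1}^m\min\{(b_j^Tx^*)^2,1\}\,b_jb_j^T,$$
*where $b_1,\dots,b_m$ is an independent batch of Gaussian sensors.*

The initial vector in (b) is a variant of the truncated spectral initialization of [4].

*Proof.* Case (a) follows directly from the two theorems.

In case (b), $\mathbb EW=c'I+c''x^*x^{*T}$ with constants $c',c''>0$. The covariance estimate for sub-Gaussian vectors [11] gives $\|W-\mathbb EW\|=O(\alpha^{-1/2})$ with high probability. Hence $\operatorname{dist}(x_0)=O(\alpha^{-1/2})$.

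Let $P^\perp$ be the projection onto $(x^*)^\perp$. Given the numbers $b_j^Tx^*$, the vector $P^\perp Wx^*$ is an isotropic Gaussian in that subspace, and its length has order $\alpha^{-1/2}$ with high probability. Since $x_0$ is an eigenvector of $W$, this length is also $O(\operatorname{dist}(x_0))$. So $\operatorname{dist}(x_0)$ has order $L^{-p/2}$. Theorem 1.1 applies because $p<2/3$, and Theorem 1.2(i) applies because $p>1/2$. ∎

## 2. Basic properties of the sensors and of the line search

Let $A$ be the $m\times n$ matrix with rows $a_j^T$, and let $A_S$ consist of the rows indexed by $S$. Products and powers of vectors in $\mathbb R^m$ are taken entrywise. We use the normalized quantities
$$\mu(S)=\frac{\#S}m,\qquad\langle v\rangle_S=\frac1m\sum_{j\in S}v_j,\qquad\|v\|_{p,S}=\langle|v|^p\rangle_S^{1/p},$$
and omit $S$ when it is the whole index set. Put
$$A^\sharp=\tfrac1mA^T,\qquad M(b)=\tfrac1m\textstyle\sum_jb_ja_ja_j^T,\qquad\zeta=Ax^*,$$
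$$z_k=Ax_k,\qquad\psi_k=z_k^3-\zeta^2z_k,\qquad w_k=Ag_k .$$
Then $g_k=A^\sharp\psi_k$, $\nabla^2f(x_k)=M(3z_k^2-\zeta^2)$ and $z_{k+1}=z_k-t_kw_k$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\alpha_0,R,\beta$. We write $X\lessapprox Y$ for $X\le L^CY$, and $u\vee v$ for $\max\{u,v\}$. The dimension $n$ is always sufficiently large.

**Lemma 2.1.** *With high probability, all of the following hold.*

*(a) $\|Av\|_2\asymp|v|$ for all $v$. Also $\|\zeta\|_\infty\le3\sqrt L$, $\|\zeta\|_4\le2$, and $\big||a_j|^2-n\big|\lesssim\sqrt{nL}$ for all $j$.*

*(b) If $\mu(S)\le\eta\le1/(\alpha L)$, then $\|n^{-1}A_SA_S^T-I\|\lesssim\sqrt{\alpha L\eta}$.*

*(c) For all $b\in\mathbb R^m$, $v\in\mathbb R^n$ and $B>0$,*
$$\|M(b)\|\lesssim\frac{\|b\|_\infty}{\alpha}+\|b\|_2,\qquad\big\|M(\min\{(Av)^2,B\})\big\|\lesssim\frac B\alpha+|v|^2 .$$

*(d) $M(\zeta^2)\succeq cI$, even after any one term of the sum is deleted.*

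The proof is in Appendix A. We work on this event from now on.

The orthogonality in (1.1) gives
$$|g_k|^2=\langle w_k(\psi_k-\psi_{k+1})\rangle=t_k\big\langle w_k^2\,(z_k^2+z_kz_{k+1}+z_{k+1}^2-\zeta^2)\big\rangle .$$
Since $\frac14(z-z')^2\le z^2+zz'+z'^2\le\frac32(z^2+z'^2)$, we obtain
$$|g_k|^2\le\tfrac32t_k\big\langle w_k^2(z_k^2+z_{k+1}^2)\big\rangle\tag{2.1}$$
and $t_k^3\|w_k\|_4^4\lesssim(1+Lt_k)|g_k|^2$. If $\|w_k\|_4^4\ge L^4|g_k|^2>0$, the latter inequality forces $t_k\le1/L$. Therefore
$$\|w_k\|_4^4\ge L^4|g_k|^2>0\quad\Longrightarrow\quad t_k^3\|w_k\|_4^4\lesssim|g_k|^2.\tag{2.2}$$

If $|x_0|\le R$, Chebyshev's inequality gives $f(x_0)\lesssim1$ with high probability. The descent property and Lemma 2.1(a) then imply
$$\|z_k\|_4\lesssim1,\qquad|x_k|\lesssim1,\qquad t_k|g_k|\lesssim1\qquad\text{for all }k.\tag{2.3}$$

The next lemma describes the individual entries of $w_k$. It is uniform in the step sizes, so they may depend on the data. For an $n\times n$ matrix, let $\|H\|_{(p)}=(n^{-1}\operatorname{tr}|H|^p)^{1/p}$ be the normalized Schatten norm. Put $\nu=\sqrt L\log L$.

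**Lemma 2.2.** *There is an absolute constant $\theta_1>0$ such that, if $\alpha\le L$, the following holds with high probability for all $k\le\log_3L$ and all positive step sizes $t_0,\dots,t_{k-1}$. Set*
$$\Lambda_r=\|z_r\|_\infty\vee L,\qquad P=\Lambda_k\prod_{r<k}(1+t_r)\Lambda_r,\qquad h_r=\big\|M\big(6(z_r^2+\zeta^2+1)\big)\big\|_{(3^{k-r+1})}.$$
*If $P\le n^{\theta_1}$, then for every $j$,*
$$\Big|w_{k,j}-\frac{\psi_{k,j}}\alpha\Big|\le\nu|g_k|+1+2h_k\sum_{s<k}\frac{t_s|\psi_{s,j}|}\alpha\prod_{s<r<k}(1+t_rh_r).$$

The proof is in Appendix B.

### 2.1 An overview of the proof of Theorem 1.1

Lemma 2.2 suggests that a large coordinate evolves according to
$$z_{k+1,j}\approx z_{k,j}-\frac{t_k}\alpha z_{k,j}^3 .$$
The line search chooses $t_k$ from averages over all coordinates. The resulting step is too long for the rare large ones, which are therefore cubed at every iteration. After about $\log_3\log n$ iterations they are polynomially large, and they force the step size to be polynomially small.

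One might expect the short steps to remove these coordinates. To see why they do not, consider the model objective $\gamma\,e^Tx+(a^Tx)^4/(4m)$, where $e\perp a$, $|e|=1$ and $|a|^2=n$. With $z_k=a^Tx_k$, orthogonality of consecutive gradients reads
$$\frac n{m^2}\,z_k^3z_{k+1}^3=-\gamma^2 .$$
Hence $z_{k+2}=z_k$, and the oscillation never decays. Section 3 proves an approximate, one-sided version of this identity when many coordinates oscillate at once.

## 3. Analysis of the nonlinear zigzag

This section is deterministic. It assumes the conclusions of Lemma 2.1 and $\alpha\le L$. The starting point is arbitrary here, and may depend on the sensors.

**Proposition 3.1.** *Let $(x_k)$ satisfy (1.1), with $\gamma=|g_0|>0$. Let $0<\rho\le e^{-\sqrt L}$ and $\tau\ge L\vee\gamma^{1/3}$. Suppose that, for some index set $S_0$,*
$$|z_{0,j}|\le\tau/2\quad\text{and}\quad|w_{0,j}|\le\tau^3\qquad(j\notin S_0),\tag{3.1}$$
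$$\tau^6\mu(S_0)+\|z_0^3\|_{2,S_0}^2+\|w_0\|_{2,S_0}^2\le\rho^4\gamma^2,\tag{3.2}$$
$$t_0\tau^2\le\rho^2.\tag{3.3}$$
*Then, for all $k\le\rho^{-1/20}$,*
$$|g_k|\ge\gamma/2,\qquad|x_k-x_0|\le\rho\gamma/\tau^2\lesssim\rho\operatorname{dist}(x_0).$$

The hypotheses say that the large coordinates contribute little to the gradient, yet make the first step very short.

*Proof.* Put $\ell_i=t_i|g_i|$, $\ell_*=\gamma/\tau^2$ and $\eta=\rho^{3.9}$. Let
$$S_k=S_0\cup\{j:|z_{i,j}|>\tau\text{ for some }i\le k\}.$$
We prove by induction, for $k\le\rho^{-1/20}$, that
$$\sum_{i<k}\ell_i\le\rho\ell_*,\qquad\tau^6\mu(S_k)\le\eta\gamma^2.\tag{3.4}$$
This holds for $k=0$. Assume it for $k$, and write $S=S_k$. Any fixed positive power of $\rho$ absorbs powers of $L$.

**Step 1: splitting the gradient.** Let $F(x)=f(x)-\frac14\|Ax\|_{4,S}^4$. For $i\le k$, write
$$g_i=G_i+s_i,\qquad G_i=\nabla F(x_i),\qquad s_i=A^\sharp(z_i^3\mathbf 1_S).$$
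On the convex hull of $x_0,\dots,x_k$ we have $\|\nabla^2F\|\lesssim\tau^2$. By (3.1), (3.2) and (3.4), both $\|z_0^3\|_{2,S}^2$ and $\|w_0\|_{2,S}^2$ are at most $2\eta\gamma^2$. Thus
$$|\nabla F-g_0|\lesssim\rho\gamma\quad\text{on this convex hull}.\tag{3.5}$$
Since $\mu(S)\le\eta$, Lemma 2.1(b) gives, for $v$ supported on $S$,
$$|A^\sharp v|\asymp\alpha^{-1/2}\|v\|_2,\qquad\|AA^\sharp v\|_{2,S}\asymp\alpha^{-1}\|v\|_2.\tag{3.6}$$
In particular, $|g_0^Ts_i|=|\langle w_0z_i^3\rangle_S|\le\rho\gamma|s_i|$. For $i,l\le k$ it follows that
$$|G_l^Ts_i|\lesssim\rho\gamma|s_i|,\qquad|g_i|^2=(1+O(\rho))(\gamma^2+|s_i|^2).\tag{3.7}$$
Hence $|g_i|\ge\gamma/2$ for $i\le k$. In the remaining steps we assume $k+1\le\rho^{-1/20}$.

**Step 2: the amplitude of the zigzag grows slowly.** Set
$$N_i=\|z_i\|_{4,S},\qquad\xi=(\eta^{1/3}\gamma\ell_*)^{1/4}.$$
Then $\mu(S)^{1/4}\le\xi^3/\gamma$, and Hölder's inequality gives
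$$N_i\le\mu(S)^{1/12}\|z_i\|_{6,S}\le\xi\,\big(\|z_i^3\|_{2,S}/\gamma\big)^{1/3}.\tag{3.8}$$
The descent property and (3.5) give
$$N_{i+1}^4\le N_i^4+C\gamma\ell_i\qquad(i<k).\tag{3.9}$$
Thus $N_0\lesssim\xi$. By (3.3), $\ell_0\le\rho^2\ell_*$, so also $N_1\lesssim\xi$ if $k\ge1$. For $1\le i\le k$ there are two cases.

*Case A: $|s_i|\ge\gamma$.* Here $|g_i|\asymp|s_i|$ and $g_i^Ts_i\gtrsim|g_i|^2$. Since $\|AG_i\|_{2,S}\lesssim\rho\gamma$, (3.6) yields
$$|g_i|\lessapprox\|w_i\|_{2,S}\le\mu(S)^{1/4}\|w_i\|_4 .$$
As $\mu(S)\le\eta\gamma^2$, the hypothesis of (2.2) holds. Consequently
$$t_i^3\|w_i\|_4^4\lesssim g_i^Ts_i=\langle w_iz_i^3\rangle_S\le\|w_i\|_4N_i^3 .$$
So $t_i\|w_i\|_4\lesssim N_i$, and
$$\gamma\ell_i\lessapprox\xi^3N_i.\tag{3.10}$$
If $i<k$, then (3.9) gives $N_{i+1}\le N_i+L^C\xi$.

*Case B: $|s_i|<\gamma$.* By (3.6) and (3.8), $N_i\lessapprox\xi$. By (3.5) and (3.7), $g_i^TG_l=(1+O(\rho))\gamma^2$ for all $l\le k$. The gradient $g_i$ is orthogonal to both of its neighbors, so
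$$-\langle w_iz_l^3\rangle_S=(1+O(\rho))\gamma^2\qquad\text{for }l=i\pm1,\ l\le k.\tag{3.11}$$
Suppose $i<k$. Multiply (3.11) by $t_i$, use $-t_iw_i=z_{i+1}-z_i$, and compare the two values of $l$. Hölder's inequality gives
$$(N_{i+1}-N_i)N_{i+1}^3\le(1+C\rho)(N_{i+1}+N_i)N_{i-1}^3 .$$
For $x>2y\ge0$ we have $(x-y)/(x+y)\ge(1-2y/x)^3$. Therefore
$$N_{i+1}\le(1+C\rho)N_{i-1}+2N_i.\tag{3.12}$$
This inequality plays the role of the variance-increasing property of Akaike and Forsythe [1, 7].

In both cases,
$$N_i\vee N_{i+1}\le(1+C\rho)(N_{i-1}\vee N_i)+L^C\xi\qquad(1\le i<k).$$
Hence $N_i\lessapprox(k+1)\xi$ for all $i\le k$. In particular, $N_i^4\le\rho\gamma^2$.

In Case B, (3.11) also gives $\|w_i\|_4\ge\gamma^2/(2N_{i-1}^3)$. Since $|g_i|\le2\gamma$, (2.2) applies and yields $\gamma\ell_i\lesssim N_{i-1}^4$. Together with (3.10), this gives
$$\sum_{i\le k}\ell_i\le\rho^2\ell_*+L^C(k+1)^5\eta^{1/3}\ell_*\le\rho\ell_*,$$
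because $(k+1)^5\eta^{1/3}\le\rho^{1.05}$. This is the first half of (3.4) for $k+1$.

**Step 3: few new coordinates become large.** Let $T=\sum_{i\le k}t_i\le2\rho/\tau^2$. Then
$$x_{k+1}-x_0=-Tg_0-e-e',\qquad e=\sum_{i\le k}t_i(G_i-g_0),\qquad e'=\sum_{i\le k}t_is_i .$$
By (3.5), $|e|\lesssim\rho^2\ell_*$. The displayed identity then gives $|e'|\lesssim\rho\ell_*$. Moreover, $e'=A^\sharp v$ for some $v$ supported on $S$.

On $J=S_{k+1}\setminus S$ we have $|z_{k+1,j}-z_{0,j}|\ge\tau/2$ and $T|w_{0,j}|\le2\rho\tau$. Thus
$$\tau\mu(J)^{1/2}\lesssim\|Ae\|_2+\|Ae'\|_{2,J}.\tag{3.13}$$
Bounding the right side by $C\rho\ell_*$ shows that $\mu(J)\lesssim\rho^2$.

Now apply Lemma 2.1(b) to $S\cup J$. Since $S$ and $J$ are disjoint, its off-diagonal block gives $\|Ae'\|_{2,J}\lessapprox\rho|e'|$. Returning to (3.13), we obtain
$$\tau^6\mu(J)\lessapprox\rho^4\gamma^2 .$$
The same bound was obtained at each earlier stage. Summing at most $\rho^{-1/20}$ such increments proves the second half of (3.4), and completes the induction.

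It remains to compare $\ell_*$ with $\operatorname{dist}(x_0)$. On $S_0$ we have $|\psi_{0,j}|\lesssim|z_{0,j}|^3+\tau^3$, so these coordinates contribute $O(\rho^2\gamma)$ to $g_0$. Off $S_0$ we have $|\psi_{0,j}|\lesssim\tau^2|z_{0,j}\pm\zeta_j|$ for either sign. Hence $\gamma\lesssim\tau^2\operatorname{dist}(x_0)$. ∎

## 4. Proof of Theorem 1.1

Assumption (1.2) implies $\alpha\le RL^{1-\beta}\le L$. We work on the events of Lemmas 2.1 and 2.2, assume (2.3), and assume $\|z_0\|_\infty\lesssim\sqrt L$. All of these hold with high probability.

**Levels of the sensors.** Let $\bar a_j$ be the projection of $a_j$ onto a fixed plane containing $x_0$ and $x^*$. Then $\psi_{0,j}=\chi(\bar a_j)$, where
$$\chi(a)=(a^Tx_0)\,\big(a^T(x_0-x^*)\big)\,\big(a^T(x_0+x^*)\big).$$
Let $\sigma$ be the maximum of $|\chi|$ on the circle $|a|^2=2$ in this plane. Some direction makes an angle of at least $\pi/6$ with each of the three zero lines of $\chi$. Also, two of the three vectors defining $\chi$ have length at least $1/2$. Hence
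$$\alpha L^{\beta-1}\lesssim\sigma\lesssim1 .$$
Define the **level** of sensor $j$ by $u_j=(|\psi_{0,j}|/\sigma)^{2/3}$.

We have $u_j\le|\bar a_j|^2/2$, which is a standard exponential variable. On the circle, $\chi/\sigma$ is a trigonometric polynomial of degree three bounded by one. Its absolute value is therefore $1-O(1/u)$ on an arc of length $1/u$. It follows that
$$cu^{-1}e^{-u}\le\Pr(u_j\ge u)\le e^{-u}\qquad(u\ge1).$$
Apply Markov's inequality and the Chernoff bound at integer values of $u$. With high probability, $\max_ju_j\le2L$ and
$$\mu\{u_j\ge u\}\le L^2e^{-u}\quad(u\ge1),\qquad\mu\{u_j\ge u\}\ge L^{-2}e^{-u}\quad(1\le u\le L/2).\tag{4.1}$$
Summing over unit intervals gives, for $v\ge1$ and $0\le p\le2v$,
$$\frac1m\sum_{u_j>v}u_j^p\lessapprox\max_{u\ge v}u^pe^{-u}.\tag{4.2}$$

Put $Q=\log L$.

**Claim I.** *With high probability, $|g_0|\gtrsim\sigma/\sqrt\alpha$, and every admissible first step satisfies $t_0\ge1/Q$.*

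*Proof.* The forms $\chi/\sigma$ lie in a compact set of nonzero cubic forms. Chebyshev's inequality therefore gives $\|\psi_0\|_2\asymp\|\psi_0\|_4\asymp\sigma$ with high probability. In particular, $|g_0|\lesssim1$.

Write $a_j=\bar a_j+a_j^\perp$ and condition on the $\bar a_j$. The component of $g_0$ orthogonal to the plane is $N(0,m^{-1}\|\psi_0\|_2^2I_{n-2})$. This gives the lower bound on $|g_0|$. Next,
$$w_{0,j}=\bar a_j^Tg_0+\frac{|a_j^\perp|^2}m\psi_{0,j}+\frac1m\sum_{i\ne j}\psi_{0,i}\,(a_j^\perp)^Ta_i^\perp .$$
With high probability, the first two terms have $\|\cdot\|_4$ norm $O(|g_0|)$. The third has conditional fourth moment $O(\sigma^4/\alpha^2)$. By Markov's inequality, $\|w_0\|_4\le Q^{1/4}|g_0|$ with high probability.

Now (2.1) and (2.3) give $|g_0|^2\lesssim t_0\|w_0\|_4^2+t_0^3\|w_0\|_4^4$. Hence $1\lesssim t_0Q^{1/2}+t_0^3Q$, and the claim follows. ∎

The rest of the proof is deterministic.

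**The reference profile.** Put $D_k=3^k$, and define
$$Z_1(u)=\frac{t_0\sigma}\alpha u^{3/2},\qquad\Gamma_k(u)=\frac{t_k}\alpha Z_k(u)^2,\qquad Z_{k+1}(u)=\Gamma_k(u)Z_k(u).$$
Thus $Z_k(u)$ is proportional to $u^{D_k/2}$, and $\Gamma_k(u)$ to $u^{D_k}$. We shall show that $|z_{k,j}|$ is close to $Z_k(u_j)$ above a cutoff level $U_k$, up to a factor $B_k$. Set
$$\lambda=1+\beta/100,\qquad\lambda_k=\lambda Q^{1/D_k},\qquad B_k=\exp\big((D_k-1)/\sqrt Q\big),$$
$$U_1=L^{1-\beta/2},\qquad U_{k+1}=\lambda\lambda_k^2\,(U_k\vee6D_k).$$
Let $k_1$ be the first index with $D_k\ge L^{1-\beta/3}$. Let $k_2$ be the last index with $D_k\le\theta L$, where $\theta\le1/100$ is an absolute constant chosen below.

For $k\le k_2+1$ we have $\prod_{1\le r<k}\lambda\lambda_r^2\le\lambda^{3k}Q\le L^{\beta/10}$. Also $\lambda\lambda_r^2\le1.03$ once $D_r\ge\sqrt L$. Unrolling the recursion for $U_k$ gives
$$U_k\ge2D_k\quad(k\ge1),\qquad U_k\le2.07D_k\quad(k_1\le k\le k_2+1).\tag{4.3}$$
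For each fixed $C$, uniformly in $k$, we have $B_k^C\le\lambda^{D_k/2}$ and $(LB_k)^C=e^{o(U_k)}$.

**Claim II.** *For $1\le k\le k_2$, we have $Z_k(U_k)\ge B_kL^{1/2+\beta/5}$ and*
$$|z_{k,j}|\le B_kZ_k(u_j\vee U_k)\ \text{ for all }j,\qquad|z_{k,j}|\ge Z_k(u_j)/B_k\ \text{ if }u_j\ge U_k.\tag{4.4}$$
*Moreover,*
$$\Big|w_{k,j}-\frac{z_{k,j}^3}\alpha\Big|\le\nu|g_k|+\frac{CB_k^3}\alpha Z_k(U_k)^2Z_k(u_j\vee U_k),\tag{4.5}$$
$$|g_k|^2\ge Z_k(u)^6e^{-u-o(u)}\qquad(\lambda_kU_k\le u\le L/2),\tag{4.6}$$
$$\Gamma_k(U_{k+1})\ge\sqrt Q\,\lambda^{D_k/2}.\tag{4.7}$$

*Proof.* Claim I gives $Z_1(U_1)\gtrsim L^{1/2+\beta/4}/Q$. Also $t_0\le Z_1(U_1)/\sqrt L$. Lemma 2.2 with $k=0$ and (2.3) yield
$$|z_{1,j}|=Z_1(u_j)+O(\nu+t_0)=Z_1(u_j)+O(L^{-\beta/6})Z_1(U_1).$$
This proves the first sentence of the claim for $k=1$.

Suppose the first sentence holds up to $k$, and (4.7) holds below $k$. We prove (4.5)–(4.7) at $k$, and then the first sentence at $k+1$.

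**Step 1: Lemma 2.2 applies.** For $1\le r\le k$, combining (2.3), (4.1) and (4.4) gives $Z_r(U_r)\le e^{U_r}$. The definition of $Z_r$ then gives $t_{r-1}\le e^{U_r}$. Since all levels are at most $2L$,
$$\Lambda_r\le e^{2U_r}(L/D_r)^{D_r/2}.$$
By (4.3), $\log P\le C'\theta\log(1/\theta)L+o(L)$ with an absolute constant $C'$. We fix $\theta$ so that $P\le n^{\theta_1}$.

**Step 2: proof of (4.5).** Fix $1\le r\le k$. Put $p=3^{k-r+1}$, so that $pD_r=3D_k$, and $b=6(z_r^2+\zeta^2+1)$. Let $S=\{j:u_j>U_r\}$. By Lemma 2.1(c) and (2.3),
$$\|M(b\mathbf 1_{S^c})\|\lesssim B_r^2Z_r(U_r)^2/\alpha .$$
By (4.1) and Lemma 2.1(b), $\|A_S\|^2\lesssim n$. Therefore
$$\|M(b\mathbf 1_S)\|_{(p)}\lesssim\alpha^{-1}\big(\alpha\langle b^p\rangle_S\big)^{1/p}.$$
On $S$ we have $b_j\lesssim B_r^2Z_r(1)^2u_j^{D_r}$. Also $n^{-1}\sum_{j\in S}e^{3u_j/4}\le1$ by (4.1), so
$$\frac1n\sum_{j\in S}u_j^{3D_k}\le\max_{u>0}u^{3D_k}e^{-3u/4}=(4D_k/e)^{3D_k}\le(\tfrac34U_k)^{3D_k}.$$
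Altogether,
$$h_r\lesssim B_r^2Z_r(U_r\vee\tfrac34U_k)^2/\alpha .$$

Fix $j$ and put $u=u_j\vee U_k$. For $r<k$ we have $U_r\vee\frac34U_k\le u/\lambda$. Together with (4.7), this gives
$$1+t_rh_r\le C\lambda^{-D_r/2}\Gamma_r(u).$$
For $0\le s<k$,
$$\frac{t_s|\psi_{s,j}|}{\alpha}\lesssim B_kZ_{s+1}(u),\qquad Z_{s+1}(u)\prod_{s<r<k}\Gamma_r(u)=Z_k(u).$$
The sums $\sum_{s<k}\prod_{s<r<k}(C\lambda^{-D_r/2})$ are bounded uniformly in $k$. So the sum in Lemma 2.2 is $O(B_kZ_k(u))$. The terms $1$ and $\zeta_j^2|z_{k,j}|/\alpha$ are absorbed by the right side of (4.5), which is now proved.

For the remaining steps, we drop the subscript $k$ from $Z,\Gamma,B,D,U,t,g$ and $w$.

**Step 3: proof of (4.6).** If $u_j\ge\lambda_kU$, then $Z(U)^2\le Z(u_j)^2/(Q\lambda^D)$. So (4.4) and (4.5) give
$$|w_j|+\nu|g|\ge\frac{Z(u_j)^3}{2\alpha B^3}\qquad(u_j\ge\lambda_kU).\tag{4.8}$$
Take the $\|\cdot\|_2$ norm over $\{u_j\ge u\}$. Then (4.6) follows from (4.1) and $\|w\|_2\lesssim|g|$.

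**Step 4: proof of (4.7).** Put $v_0=\lambda_k(U\vee6D)$ and $v=\lambda v_0$, so that $U_{k+1}=\lambda_kv$. We show that $\Gamma(v)\gtrsim B^{-6}$.

We may assume $\Gamma(v)\le1$, that is, $t\le\alpha/Z(v)^2$. By (4.4), (4.5) and (2.3),
$$|z_{k,j}|+|z_{k+1,j}|\lesssim B^3Z(u_j\vee v)^3/Z(v)^2 .$$
Split the right side of (2.1) at level $v$. By Lemma 2.1(c) and (2.3), the indices with $u_j\le v$ contribute at most $CB^6\Gamma(v)|g|^2$.

For $u_j>v$, use (4.5), and (4.6) at $v_0$, to obtain
$$t(z_{k,j}^2+z_{k+1,j}^2)\lesssim\alpha B^6(u_j/v_0)^{3D},\qquad w_j^2\le e^{v_0+o(v_0)}(u_j/v_0)^{3D}|g|^2 .$$
Since $6D\le v_0$, (4.2) bounds the contribution of these indices by
$$e^{v_0+o(v_0)}|g|^2\max_{u\ge\lambda v_0}(u/v_0)^{v_0}e^{-u}=e^{-(\lambda-1-\log\lambda-o(1))v_0}|g|^2=o(|g|^2).$$
Thus (2.1) forces $\Gamma(v)\gtrsim B^{-6}$. Consequently
$$\Gamma(U_{k+1})\gtrsim Q\lambda^DB^{-6},\tag{4.9}$$
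which implies (4.7).

**Step 5: the next profile.** Put $u=u_j\vee U_{k+1}$. By (4.4), (4.5) and (4.9),
$$\Big|z_{k+1,j}+\frac t\alpha z_{k,j}^3\Big|\lesssim\Big(\frac B{\Gamma(u)}+B^3\frac{Z(U)^2}{Z(u)^2}\Big)Z_{k+1}(u)\lesssim\frac{Z_{k+1}(u)}{QB^3}.$$
Since $B_{k+1}=B^3e^{2/\sqrt Q}$, this proves (4.4) at $k+1$. Finally, (4.7) gives $Z_{k+1}(U_{k+1})\ge B_{k+1}Z(U)$. ∎

**Claim III.** *For $k_1\le k\le k_2$, Proposition 3.1 applies to the sequence started at $x_k$, with $\rho=e^{-D_k/50}$.*

*Proof.* Write $D=D_k$ and $Y=Z_k(D)$, so that $Z_k(qD)=Yq^{D/2}$. Fixed powers of $L$ and $B_k$ are now $e^{o(D)}$, and $\rho\le e^{-\sqrt L}$.

Define $\kappa$ by $\gamma^2=|g_k|^2=Y^6e^{\kappa D}$. The function $\phi(q)=3\log q-q$ has its maximum at $q=3$, with
$$0.295<\phi(3)<0.296,\qquad\phi(4)<0.16 .$$
Taking $u=3D$ in (4.6) bounds $\kappa$ from below. For an upper bound, use $\gamma\lesssim\|\psi_k\|_2$, (4.2)–(4.4), and $3\log2.07<2.183$. We obtain
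$$0.29\le\kappa\le2.19 .$$
On $\{u_j\ge6D\}$, the term $\nu\gamma$ in (4.8) is therefore negligible. Since $6\log6-6>4.75$, (4.1) gives
$$\|w_k\|_4^4\ge Y^{12}e^{4.75D}.$$

Choose $q=4$ if $\kappa\le0.4$, and $q=2.2$ otherwise. Set
$$S_0=\{j:u_j>qD\},\qquad\tau=LB_kZ_k(qD).$$
In both cases,
$$\kappa\le3\log q-0.1,\qquad\max_{q'\ge q}\phi(q')\le\kappa-0.1,\qquad3\log q+\kappa\le4.56 .\tag{4.10}$$

The first inequality gives $2\nu\gamma\le\tau^3$. With (4.4) and (4.5), this proves (3.1) and the required lower bound on $\tau$.

By (4.1), (4.2), (4.4) and (4.5), the left side of (3.2) is at most
$$Y^6\exp\Big(D\max_{q'\ge q}\phi(q')+o(D)\Big)+2\nu^2\gamma^2\mu(S_0).$$
The second inequality in (4.10) bounds this by $e^{-0.08D}\gamma^2=\rho^4\gamma^2$.

The third inequality gives $\tau^6\gamma^2\le e^{-0.18D}\|w_k\|_4^4$. So (2.2) applies, and $t_k\tau^2\lesssim e^{-0.06D}=\rho^3$. This proves (3.3). ∎

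**Completion of the proof.** Let $1\le k\le k_1$. By (4.3), $\lambda_kU_k\le U_{k+1}\lesssim L^{1-\beta/3}$. On $\{u_j\ge U_k\}$, Claim II gives $|z_{k,j}\pm\zeta_j|\ge1$. Using (4.1) and (4.6), we find
$$\operatorname{dist}(x_k),\ |g_k|\ \ge\ \exp(-CL^{1-\beta/3}).$$
This also holds for $k=0$, by (1.2) and Claim I.

Apply Claim III at $k_1$. It covers more than $k_2-k_1$ iterations, during which the error and the gradient norm stay above half their values at $k_1$.

Apply it again at $k_2$. Since $D_{k_2}\ge\theta L/3$, we now have $\rho\le n^{-\theta/150}$. For the next $n^{\theta/3000}$ iterations,
$$|x_k-x_{k_2}|\lesssim n^{-\theta/150}\operatorname{dist}(x_{k_2}),\qquad|g_k|\ge|g_{k_2}|/2 .$$
As $k_2\le\log\log n$, parts (i) and (ii) follow with $c_*=\theta/4000$.

By (4.1), some sensor has level at least $6D_{k_2}$. For this sensor, Claim II gives
$$|z_{k_2,j}|\ge(6/2.07)^{D_{k_2}/2}\ge n^{c_*}.$$
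This is part (iii). ∎

## 5. Proof of Theorem 1.2

By symmetry, assume $\delta:=\operatorname{dist}(x_0)=|x_0-x^*|>0$. We run each method on a truncated objective, and then show that the truncation is never reached.

Let $\varepsilon\le1/15$ be a small constant. The constants $C$ in this section do not depend on it. Put $r_j=\varepsilon(|\zeta_j|+\sqrt\alpha)$, and let $\bar v$ denote $v$ clipped to $[-r_j,r_j]$. Define
$$\varphi_j(0)=\varphi_j'(0)=0,\qquad\varphi_j''(v)=2\zeta_j^2+6\zeta_j\bar v+3\bar v^2,\qquad\tilde f(x)=\frac1m\sum_j\varphi_j\big(a_j^T(x-x^*)\big).$$
The functions $\tilde f$ and $f$ agree on the open convex set
$$\Omega=\{x:|a_j^T(x-x^*)|<r_j\text{ for all }j\}.$$
Let $\tilde f^{(j)}$ be $\tilde f$ with its $j$th term deleted. It is independent of $a_j$.

Since $\bar v^2\le2\varepsilon^2\zeta_j^2+2\min\{v^2,\varepsilon^2\alpha\}$, we have
$$|\varphi_j''(v)-2\zeta_j^2|\le15\varepsilon\zeta_j^2+12\varepsilon^{-1}\min\{v^2,\varepsilon^2\alpha\}.$$
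In particular,
$$-12\varepsilon\alpha\le\varphi_j''\le3\zeta_j^2+12\varepsilon\alpha.\tag{5.1}$$
On the ball $|x-x^*|\le\varepsilon$, Lemma 2.1(c) gives
$$(2-15\varepsilon)M(\zeta^2)-C\varepsilon I\preceq\nabla^2\tilde f\preceq(2+15\varepsilon)M(\zeta^2)+C\varepsilon I.\tag{5.2}$$
The same holds for $\tilde f^{(j)}$, with the $j$th term of $M(\zeta^2)$ deleted.

**Proof of (i).** For small $\varepsilon$, Lemma 2.1 shows that all these Hessians lie between $\kappa_0I$ and $CLI$ on the ball, where $\kappa_0=\kappa_0(\alpha_0)>0$. Take $t=c_1/L$, with $c_1$ small in terms of $\kappa_0$ and $\varepsilon$.

Let $x_k$ and $\hat x_k$ be the GD iterates for $\tilde f$ and $\tilde f^{(j)}$, both started at $x_0$. Both have distance at most $(1-t\kappa_0)^k\delta$ from $x^*$. By independence and a union bound, with high probability,
$$|a_j^T(\hat x_k-x^*)|\lesssim\sqrt{L+\log(k+1)}\,(1-t\kappa_0)^k\delta\lesssim\delta\sqrt L\qquad\text{for all }j,k.$$

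Put $\Delta_k=x_k-\hat x_k$, $v=a_j^T(x_k-x^*)$ and $\hat v=v-a_j^T\Delta_k$. Write $\varphi_j'(v)=\vartheta v$, where $\vartheta$ obeys the bounds (5.1). Then
$$\Delta_{k+1}=\Delta_k-t\big(H\Delta_k+\vartheta v\,a_j/m\big),\qquad\kappa_0I\preceq H\preceq CLI .$$
For small $c_1$ we have $2t\|H\|\le1$ and $2t|\vartheta||a_j|^2/m\le1$. Expanding the square gives
$$|\Delta_{k+1}|^2\le(1-t\kappa_0)|\Delta_k|^2+\frac tm\big(|\vartheta|v^2-2\vartheta v^2+2\vartheta v\hat v\big).$$
If $\vartheta\ge0$, the last bracket is at most $\vartheta\hat v^2$. If $\vartheta<0$, it is at most $C\varepsilon m|\Delta_k|^2+C\alpha\hat v^2$.

Choose $\varepsilon$ so that $C\varepsilon\le\kappa_0/2$. Since $\Delta_0=0$, we obtain $|\Delta_k|^2\lesssim(\zeta_j^2+\alpha)\delta^2L/m$. Therefore
$$|a_j^T(x_k-x^*)|\le C(|\zeta_j|+\sqrt\alpha)\,\delta\sqrt{L/\alpha}<r_j$$
for small $c_1$. All iterates lie in $\Omega$, so they are also the GD iterates for $f$. ∎

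**Proof of (ii).** We use the following standard estimate [2, 10]: for each $\varepsilon>0$, if $m\ge C(\varepsilon)n\log n$, then with high probability
$$\|M(\zeta^2)-I-2x^*x^{*T}\|\le\varepsilon .$$
Take $\varepsilon$ small, then $C_2$ large, and then $c_2\le\varepsilon/3$ small. By (5.1) and (5.2), the Hessians of $\tilde f$ and of all $\tilde f^{(j)}$ are within $0.01$ of $2I+4x^*x^{*T}$ on the ball.

Run line search to the first local minimizer on $\tilde f$. The Hessian has spectrum in $[1.9,6.1]$, so descent keeps the search segments within distance $2\delta$ of $x^*$. The step sizes lie in $\mathcal I=[1/6.1,1/1.9]$. Comparison with the step size $1/6.1$ gives
$$\tilde f(x_{k+1})\le(1-1.9/6.1)\,\tilde f(x_k).$$
This yields the asserted rate. It remains to show that the iterates lie in $\Omega$.

Write $x_k-x^*=s_kx^*+y_k$ with $y_k\perp x^*$. For *arbitrary* sequences $s_k\in[-2\delta,2\delta]$ and $t_k\in\mathcal I$, define
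$$\hat y_0=y_0,\qquad\hat y_{k+1}=\hat y_k-t_kP^\perp\nabla\tilde f^{(j)}(x^*+s_kx^*+\hat y_k).$$
This update preserves the ball $|\hat y|\le2\delta$. It is $0.7$-Lipschitz in $\hat y_k$ and $C\delta$-Lipschitz in $(s_k/\delta,t_k)$.

Let $\mathcal Y_j$ be the set of all points reachable in this way. It is independent of $a_j$. For $0<\xi\le1$, a point of $\mathcal Y_j$ is determined up to error $\xi\delta$ by its last $O(\log(2/\xi))$ parameters, each specified to precision $c\xi$. So the covering number of $\mathcal Y_j$ at scale $\xi\delta$ is at most $\exp(C\log^2(2/\xi))$.

This bound uses only the Hessian estimate for $\tilde f^{(j)}$, an event determined by the other sensors. Condition on those sensors. Dudley's inequality and Gaussian concentration [12] give, with high probability,
$$\sup_{y\in\mathcal Y_j}|a_j^Ty|\lesssim\delta\sqrt L\qquad\text{for all }j.$$

Now use the actual parameters $(s_k,t_k)$, and put $v_k=a_j^T(x_k-x^*)$. For large $C_2$, (5.1) gives $|\varphi_j'(v)|\le13\varepsilon\alpha|v|$. Hence
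$$|y_{k+1}-\hat y_{k+1}|\le0.7|y_k-\hat y_k|+C\varepsilon|v_k|/\sqrt n .$$
It follows that $|v_k|\le C\delta\sqrt L+C\varepsilon\max_{l<k}|v_l|$. For small $\varepsilon$, this gives $\sup_k|v_k|\le2C\delta\sqrt L<r_j$.

The iterates, and the segments between them, therefore lie in $\Omega$. They are thus the iterates of line search to the first local minimizer for $f$. ∎

## 6. Conclusion and Open Questions

A well-conditioned Hessian at the solution does not guarantee that exact line search is efficient on a POP. In Gaussian phase retrieval with an independent initial vector, it can need a power of $n$ iterations where a constant step size needs $O(\log^2n)$. The early steps amplify rare large coordinates, and the orthogonality of consecutive gradients then prevents their removal. Several questions remain.

1. What is the best exponent in Theorem 1.1? The model in Section 2.1 suggests $1/3$ when $m\asymp n$, since an oscillation of amplitude $n^{1/6}$ has step sizes of order $n^{-1/3}$. Our proof gives much less.
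2. Does the theorem hold when the spectral initialization uses the same measurements as the objective?
3. Does the slowdown occur for complex measurements and coded diffraction patterns, and in what dimension does it first become visible?

## Appendix A. Proof of Lemma 2.1

We use the following fact [11, Corollary 5.35]. For $p\le q$, all $p$ singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$.

Part (a) follows from this fact and scalar tail bounds.

Apply the fact to every $A_S$ with $\#S=s$, taking $t^2=6s\log(em/s)$. A union bound proves (b). It also gives, for every nonempty $S$ and every unit vector $v$,
$$\|Av\|_{2,S}^2\lesssim\alpha^{-1}+\eta\log(e/\eta),\qquad\eta=\mu(S).\tag{A.1}$$

Order the entries of $Av$ by decreasing magnitude. Let $v'$ consist of those whose rank $i$ satisfies $(i/m)\log(em/i)\le1/\alpha$, and put $v''=Av-v'$. By (A.1), $\|v'\|_2^2\lesssim1/\alpha$. Also, an entry of $v''$ of rank $i$ has square $O(\log(em/i))$, so $\|v''\|_4\lesssim1$. Hence
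$$|v^TM(b)v|\le\|b\|_\infty\|v'\|_2^2+\|b\|_2\|v''\|_4^2 .$$
This proves the first bound in (c). For a general $v$, the same decomposition gives
$$\|\min\{(Av)^2,B\}\|_2^2\lesssim B|v|^2/\alpha+|v|^4,$$
and the second bound follows.

For (d), choose $c'>0$ so that, with high probability, more than $1+\frac{1+\alpha_0}{2\alpha_0}m$ indices satisfy $|\zeta_i|\ge c'$. Let $S$ be this set with any one index removed. Condition on $\zeta$, and write $v=sx^*+y$ with $y\perp x^*$.

Project $A_Sv$ orthogonally to $\zeta_S$. The result is a $(\#S-1)\times(n-1)$ Gaussian matrix applied to $y$. So $|A_Sv|\gtrsim\sqrt m\,|y|$ for all $v$, except with probability $2e^{-cm}$. We also have $|A_Sv|\ge c\sqrt m\,|s|-C\sqrt m\,|y|$. Together these give $|A_Sv|\gtrsim\sqrt m\,|v|$. A union bound over the removed index finishes the proof. ∎

## Appendix B. Proof of Lemma 2.2

Fix $j$ and a deterministic sequence of step sizes $\hat t_r\in n^{-1}\mathbb Z\cap[0,n]$. Let $f^{(j)}$ be $f$ with its $j$th term deleted. Let $\hat x_r$ be its GD iterates from $x_0$, with gradients $\hat g_r$ and Hessians $\hat H_r$. For $s<r$, put
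$$\Pi_{s,r}=(I-\hat t_{r-1}\hat H_{r-1})\cdots(I-\hat t_{s+1}\hat H_{s+1}),$$
an empty product being $I$. All these objects are independent of $a_j$. By Gaussian concentration, each of the following inequalities fails with probability at most $2e^{-\nu^2/2}$:
$$|a_j^T\hat g_k|\le\nu|\hat g_k|,\qquad|a_i^T\Pi_{s,r}a_j|\le\nu|a_i|\,\|\Pi_{s,r}\|\quad(i\ne j),\tag{B.1}$$
$$|\hat H_k\Pi_{s,k}a_j|\le\sqrt n\,\|\hat H_k\Pi_{s,k}\|_{(2)}+\nu\|\hat H_k\Pi_{s,k}\|.\tag{B.2}$$
There are $\exp(O(L\log L))$ choices of indices and grid sequences, while $\nu^2=L\log^2L$. So all these inequalities hold simultaneously with high probability.

Now take the actual step sizes, and round them down to obtain $\hat t_r$. Define
$$d_r=-\frac1m\sum_{s<r}\hat t_s\psi_{s,j}\Pi_{s,r}a_j,\qquad e_r=x_r-\hat x_r-d_r .$$
Then $e_0=0$ and
$$e_{r+1}=(I-\hat t_r\hat H_r)e_r-\hat t_rq_r-(t_r-\hat t_r)g_r,\tag{B.3}$$
where $q_r=\nabla f^{(j)}(x_r)-\hat g_r-\hat H_r(x_r-\hat x_r)$.

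We prove by induction on $r\le k$ that
$$|e_r|\le n^{-0.9},\qquad\max_{i\ne j}|a_i^T(x_r-\hat x_r)|\le1.\tag{B.4}$$
All exponents written as $O(1)$ below are absolute. Multiplicative constants are absorbed because $P\ge\Lambda_r\ge L$.

Suppose (B.4) holds for $l<r$. Then $\|\hat H_l\|\le\Lambda_l^3$ for these $l$. For $s<l\le r$, it follows that $\|\Pi_{s,l}\|\le P^3$. Hence (B.1) gives
$$|d_l|+\max_{i\ne j}|a_i^Td_l|\le P^{O(1)}n^{-1/2}\qquad(l\le r).$$
For $l<r$, Taylor's formula and $\|Ae_l\|_4^2\lesssim\sqrt m\,|e_l|^2$ give
$$|q_l|\lesssim\Lambda_l\,\|A(d_l+e_l)\|_{4,\{i\ne j\}}^2\lesssim\Lambda_l\big(P^{O(1)}/n+\sqrt m\,n^{-1.8}\big)\le P^{O(1)}/n .$$
Also $|g_l|\lesssim\Lambda_l^3$. Unrolling (B.3) yields $|e_r|\le P^{O(1)}/n$. For a sufficiently small absolute $\theta_1$, this proves both parts of (B.4) at $r$. In particular, the estimates for $d,e,q$ hold at $k$.

We now have
$$w_{k,j}=\frac{|a_j|^2}m\psi_{k,j}+a_j^T\hat g_k+a_j^T\hat H_kd_k+a_j^T(\hat H_ke_k+q_k).$$
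The last term is at most $P^{O(1)}n^{-1/2}$ in absolute value. Errors of the same size arise on replacing $|a_j|^2/m$ by $1/\alpha$ here, and $|\hat g_k|$ by $|g_k|$ in (B.1).

It remains to bound the third term. Put $\bar H_r=M(6(z_r^2+\zeta^2+1))$. By (B.4), $-\bar H_r\preceq\hat H_r\preceq\bar H_r$. In an eigenbasis of $\hat H_r$, each eigenvalue is therefore bounded in modulus by the corresponding diagonal entry of $\bar H_r$. Thus $\|\hat H_r\|_{(p)}\le\|\bar H_r\|_{(p)}$ for $p\ge1$.

Since $\sum_{r\le k}3^{-(k-r+1)}\le1/2$, Hölder's inequality for Schatten norms gives
$$\|\hat H_k\Pi_{s,k}\|_{(2)}\le h_k\prod_{s<r<k}(1+t_rh_r).$$
By (B.2),
$$|a_j^T\hat H_kd_k|\le2h_k\sum_{s<k}\frac{t_s|\psi_{s,j}|}\alpha\prod_{s<r<k}(1+t_rh_r)+P^{O(1)}n^{-1/2}.$$
For small $\theta_1$, the error terms sum to at most one. ∎
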